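# Bernoulli and Gauss Take a Second Look at the MAP

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article revisits the comparison, due to Barbault, Kowalski and Soussen, between the joint and marginal Maximum *a Posteriori* (MAP) criteria for the support of a Bernoulli-Gaussian signal. Their main theorem places the marginal criterion between two joint criteria and determines when the upper bound is attained. We obtain both bounds and the equality case in one step, by averaging the inequality $0\le\|\mathbf{Hx}\|^2\le\|\mathbf H\|^2\|\mathbf x\|^2$ in the likelihood of a zero observation. The proof needs no matrix decomposition, no determinant inequality and no rank assumption. We also show that their companion statement on common global minimizers is false in general, and we prove it under a coherence condition.

*Keywords:* Bernoulli-Gaussian prior, maximum *a posteriori* estimation, marginal likelihood, support recovery

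*2020 MSC:* 62F15, 62J07

## 1. Introduction

In a sparse inverse problem, a signal with few nonzero entries must be identified from noisy linear measurements

$$\mathbf y=\mathbf{Hx}+\mathbf e. \tag{1}$$

Here $\mathbf H\in\mathbb R^{M\times N}$ is a given matrix with columns $\mathbf h_1,\dots,\mathbf h_N$, and the noise $\mathbf e\sim\mathcal N(0,\sigma_e^2\mathbf I_M)$ is independent of $\mathbf x\in\mathbb R^N$. Under a Bernoulli-Gaussian (BG) prior, there are two standard ways to estimate the support of $\mathbf x$ (Champagnat et al., 1996):

1. The joint-MAP optimizes over the amplitudes. It amounts to $\ell_0$-penalized least squares with a ridge term (Soussen et al., 2011; Polson and Sun, 2017).
2. The marginal-MAP integrates the amplitudes out, which adds a log-determinant to the criterion. Som and Potter (2010) study its support recovery properties, and Barbault et al. (2023) approximate it by an EM algorithm.

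Barbault et al. (2024), abbreviated BKS below, compare the two. Their Theorem 2.1 bounds the marginal criterion on both sides by joint criteria. Their lower bound comes from Minkowski's determinant inequality. Their upper bound comes from estimating the singular values of the selected columns and computing the spectrum of the data covariance. Their equality case uses Sylvester's determinant identity in one direction and a spectral argument in the other. Textbook tools give other routes. One may pass to a Gram matrix by Sylvester's identity, and then diagonalize it or apply Hadamard's inequality. One may also argue by induction with the rank-one determinant updates used in variable selection (see, e.g., Jankowiak, 2021).

All these routes treat the determinant as an algebraic object. However, it entered the criterion as the value of an integral over the amplitudes, and the theorem can be read off from the integrand. Bounding determinants through Gaussian integrals is a classical idea, used extensively by Bellman (1960) and Beckenbach and Bellman (1961, Chapter 2); see also Madiman and Tetali (2010, Section VI). Our observation is that the BG model already supplies the right integral.

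*Contributions.* Section 2 gives a short proof of BKS Theorem 2.1, including the equality case, for every matrix $\mathbf H$. The proof is contained in Appendix A.1 and uses no other result of this article. Section 3 concerns BKS Theorem 2.4, the other statement that BKS list as a main result. That statement cannot be proved at full strength: Proposition 3.1 refutes it with a $2\times3$ matrix. Theorem 3.2 gives a restricted version valid for all matrices, and recovers the full conclusion for incoherent ones.

## 2. The Bernoulli-Gaussian model and its two MAP criteria

A support is a vector $\mathbf q\in\{0,1\}^N$, and its size $\|\mathbf q\|_0$ is the number of its nonzero entries. The BG signal is

$$\mathbf x=\mathbf{Qr},\qquad \mathbf Q=\mathrm{Diag}[\mathbf q],\qquad \mathbf r\sim\mathcal N(0,\sigma_r^2\mathbf I_N), \tag{2}$$

where the $q_n$ are i.i.d. Bernoulli variables of parameter $p$, and $\mathbf q,\mathbf r,\mathbf e$ are independent. Throughout, $\sigma_e,\sigma_r>0$. We write $|\cdot|$ for the determinant of a matrix, and $\|\cdot\|$ for the Euclidean norm and the associated operator norm.

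### 2.1. The two formulations

For a fixed support, the observation is a centered Gaussian vector with covariance

$$\Gamma_y(\mathbf q)=\sigma_e^2\mathbf I_M+\sigma_r^2\mathbf{HQQ}^T\mathbf H^T. \tag{3}$$

*Joint-MAP.* Optimizing the posterior density over $\mathbf r$ leaves the criterion (Goussard et al., 1990)

$$\mathcal J_0(\mathbf q;\lambda)\triangleq\tfrac12\mathbf y^T\Gamma_y(\mathbf q)^{-1}\mathbf y+\lambda\|\mathbf q\|_0. \tag{4}$$

*Marginal-MAP.* Integrating over $\mathbf r$ produces the density of $\mathcal N(0,\Gamma_y(\mathbf q))$, and thus the criterion (Champagnat et al., 1996)

$$\mathcal M_0(\mathbf q;\lambda)\triangleq\mathcal J_0(\mathbf q;\lambda)+\tfrac12\log|\Gamma_y(\mathbf q)|. \tag{5}$$

The model prescribes $\lambda=\log((1-p)/p)$. We take (4) and (5) as definitions for any real $\lambda$.

### 2.2. Joint-MAP bounds on the marginal-MAP

For $c\ge0$ and any support $\mathbf q$, set

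$$f(c)\triangleq\tfrac12\log\Big(1+c\,\frac{\sigma_r^2}{\sigma_e^2}\Big),\qquad D(\mathbf q)\triangleq\tfrac12\log|\Gamma_y(\mathbf q)|-\tfrac M2\log\sigma_e^2. \tag{6}$$

The next statement is BKS Theorem 2.1 without its hypotheses $\operatorname{rank}\mathbf H=\min(M,N)$ and $\lambda>0$.

**Theorem 2.1.** *Let $\mathbf H$ be any real $M\times N$ matrix, let $L=\|\mathbf{HH}^T\|=\|\mathbf H\|^2$, and put $\kappa(\lambda)=\lambda+f(L)$. For all $\mathbf y\in\mathbb R^M$, $\lambda\in\mathbb R$ and $\mathbf q\in\{0,1\}^N$,*

$$\mathcal J_0(\mathbf q;\lambda)+\tfrac M2\log\sigma_e^2\;\le\;\mathcal M_0(\mathbf q;\lambda)\;\le\;\mathcal J_0(\mathbf q;\kappa(\lambda))+\tfrac M2\log\sigma_e^2. \tag{7}$$

*The upper bound is attained if and only if the columns $\mathbf h_n$ with $q_n=1$ are pairwise orthogonal and have norm $\sqrt L$.*

The columns with $q_n=1$ are those that BKS call the nonzero columns of $\mathbf{HQ}$, following the convention in their Appendix A.1.

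Proofs are collected in Appendix A. This one reduces to the line

$$1\;\ge\;\underbrace{\mathbb E\big\{e^{-\|\mathbf{Hx}\|^2/(2\sigma_e^2)}\big\}}_{=\,e^{-D(\mathbf q)}}\;\ge\;\underbrace{\mathbb E\big\{e^{-L\|\mathbf x\|^2/(2\sigma_e^2)}\big\}}_{=\,e^{-f(L)\|\mathbf q\|_0}}, \tag{8}$$

where $\mathbf q$ is fixed and the expectations are over $\mathbf r$. The first expectation is the marginalization that defines (5), evaluated at a zero observation. The second is a product of scalar Gaussian integrals.

The same representation gives a refinement, which is needed only in Section 3. It is a form of the Fischer and Hadamard inequalities, and we include the classical proof by a change of sign (Beckenbach and Bellman, 1961, Chapter 2).

**Proposition 2.2.** *If $\mathbf q$ and $\mathbf q'$ are disjoint supports, then $D(\mathbf q+\mathbf q')\le D(\mathbf q)+D(\mathbf q')$. Consequently,*

$$D(\mathbf q)\le\sum_{n=1}^N q_nf(\|\mathbf h_n\|^2), \tag{9}$$

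*with equality when $\|\mathbf q\|_0=1$.*

In particular, (7) remains true with $\max_n\|\mathbf h_n\|^2$ in place of $L$, and no smaller constant works for all supports.

## 3. Common minimizers of the joint-MAP and the marginal-MAP

Consider the following conditions on a support $\mathbf q^*$.

**Upper condition:** $\mathcal J_0(\mathbf q^*;\kappa(\lambda))\le\mathcal J_0(\mathbf q;\kappa(\lambda))$ whenever $\|\mathbf q\|_0\le\|\mathbf q^*\|_0$.

**Lower condition:** $\mathcal M_0(\mathbf q^*;\lambda)\le\mathcal M_0(\mathbf q;\lambda)$ whenever $\|\mathbf q\|_0\ge\|\mathbf q^*\|_0$.

BKS derive their "JMAP Upper" and "MMAP Lower Singular Conditions" by expanding these comparisons in singular vectors. BKS Theorem 2.4 asserts that, when $\mathbf H$ has full rank, a support satisfying both is a global minimizer of both criteria.

### 3.1. A counterexample

**Proposition 3.1.** *Let $\sigma_e=\sigma_r=1$, $\lambda=1/2$, and*

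$$\mathbf H=\begin{pmatrix}3&0&1\\0&3&1\end{pmatrix},\qquad \mathbf y=\begin{pmatrix}3\\3\end{pmatrix}.$$

*Each of the supports $(1,1,0)$ and $(0,0,1)$ satisfies the upper and lower conditions. The first is the unique minimizer of $\mathcal J_0(\cdot;\kappa(\lambda))$, and the second is the unique minimizer of $\mathcal M_0(\cdot;\lambda)$. Hence no support minimizes both criteria.*

The lower inequality displayed in BKS Lemma 2.3 is not equivalent to the comparison from which it is derived. Appendix B shows that BKS Theorem 2.4 also fails when that inequality is read literally.

### 3.2. A corrected statement

The slack in the upper bound of (7) is

$$\Delta(\mathbf q)\triangleq f(L)\|\mathbf q\|_0-D(\mathbf q)\ge0. \tag{10}$$

The conclusion of BKS Theorem 2.4 would follow if a support of larger size always had at least as much slack. In general, $\Delta$ is only monotone under inclusion. Monotonicity in the size can be recovered when the columns are weakly correlated.

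**Theorem 3.2.** *Let $\mathbf q^*$ satisfy the upper and lower conditions, and let $s=\|\mathbf q^*\|_0$.*

*(i) For every $\mathbf H$, the support $\mathbf q^*$ minimizes both $\mathcal J_0(\cdot;\kappa(\lambda))$ and $\mathcal M_0(\cdot;\lambda)$ among the supports that contain $\mathbf q^*$, are contained in $\mathbf q^*$, or have size $s$.*

*(ii) Suppose that the columns of $\mathbf H$ have unit norm, that $|\langle\mathbf h_i,\mathbf h_j\rangle|\le\mu$ for some $\mu\ge0$ and all $i\ne j$, and that*

$$s(s-1)\,\mu\le1-1/L. \tag{11}$$

*Then $\mathbf q^*$ is a global minimizer of both criteria.*

With unit columns, $L\ge\operatorname{tr}(\mathbf{HH}^T)/M=N/M$. Hence (11) holds as soon as $s(s-1)\mu\le1-M/N$, whatever the variances.

## 4. Conclusion

The bounds between the joint and marginal criteria are an averaged form of $0\le\|\mathbf{Hx}\|^2\le L\|\mathbf x\|^2$. The upper bound is attained exactly when $\|\mathbf{Hx}\|^2=L\|\mathbf x\|^2$ for every signal on the support. Passing from these bounds to global minimizers requires an additional hypothesis. Condition (11) is sufficient for normalized columns, and we do not claim that it is necessary.

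## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 2.1

By (4)–(6), the two inequalities in (7) are $0\le D(\mathbf q)\le f(L)\|\mathbf q\|_0$.

Fix $\mathbf q$ and let $\mathbf x=\mathbf{Qr}$. We evaluate the continuous density of $\mathbf{Hx}+\mathbf e$ at the origin, first from its law $\mathcal N(0,\Gamma_y(\mathbf q))$ and then by conditioning on $\mathbf r$:

$$(2\pi)^{-M/2}|\Gamma_y(\mathbf q)|^{-1/2}=(2\pi\sigma_e^2)^{-M/2}\,\mathbb E\big\{e^{-\|\mathbf{Hx}\|^2/(2\sigma_e^2)}\big\}.$$

This is the first of the two identities

$$\mathbb E\big\{e^{-\|\mathbf{Hx}\|^2/(2\sigma_e^2)}\big\}=e^{-D(\mathbf q)},\qquad \mathbb E\big\{e^{-c\|\mathbf x\|^2/(2\sigma_e^2)}\big\}=e^{-f(c)\|\mathbf q\|_0}\quad(c\ge0). \tag{A.1}$$

The second holds by independence, since each active coordinate contributes the factor $\mathbb E\{e^{-cr_n^2/(2\sigma_e^2)}\}=(1+c\sigma_r^2/\sigma_e^2)^{-1/2}$.

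Now $0\le\|\mathbf{Hx}\|^2\le L\|\mathbf x\|^2$ gives (8), and taking logarithms gives both bounds.

The two integrands in (8) are continuous and ordered, and $\mathbf r$ has a positive density. Their expectations are therefore equal if and only if $\|\mathbf{HQr}\|^2=L\|\mathbf{Qr}\|^2$ for all $\mathbf r\in\mathbb R^N$. Comparing coefficients, this means that $\|\mathbf h_i\|^2=L$ for every active index $i$, and $\langle\mathbf h_i,\mathbf h_j\rangle=0$ for all distinct active indices $i,j$. ∎

### Appendix A.2. Proof of Proposition 2.2

The vectors $\mathbf u=\mathbf{HQr}/\sigma_e$ and $\mathbf v=\mathbf{HQ}'\mathbf r/\sigma_e$ are independent, and $\mathbf v$ has the same law as $-\mathbf v$. Averaging over this change of sign in (A.1) yields

$$e^{-D(\mathbf q+\mathbf q')}=\mathbb E\big\{e^{-\|\mathbf u\|^2/2}\,e^{-\|\mathbf v\|^2/2}\cosh\langle\mathbf u,\mathbf v\rangle\big\}\ge e^{-D(\mathbf q)}e^{-D(\mathbf q')},$$

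because $\cosh\ge1$. If $n$ is the only active index of $\mathbf q$, then $\|\mathbf{Hx}\|^2=\|\mathbf h_n\|^2\|\mathbf x\|^2$, so (A.1) gives $D(\mathbf q)=f(\|\mathbf h_n\|^2)$. Splitting a support into single indices proves (9). ∎

### Appendix A.3. Proof of Proposition 3.1

The matrix $\mathbf{HH}^T=\begin{pmatrix}10&1\\1&10\end{pmatrix}$ has eigenvalues $9$ and $11$. Thus $\mathbf H$ has full rank, $L=11$ and $2\kappa(\lambda)=1+\log12$. Moreover,

$$\Gamma_y(\mathbf q)=\begin{pmatrix}1+9q_1+q_3&q_3\\q_3&1+9q_2+q_3\end{pmatrix}.$$

The table lists all eight supports. Its last two columns are rounded to two decimals.

| $\mathbf q$ | $\mathbf y^T\Gamma_y^{-1}\mathbf y$ | $\det\Gamma_y$ | $2\mathcal J_0(\mathbf q;\kappa(\lambda))$ | $2\mathcal M_0(\mathbf q;\lambda)$ |
|---|---|---|---|---|
| $(0,0,0)$ | $18$ | $1$ | 18.00 | 18.00 |
| $(1,0,0)$, $(0,1,0)$ | $99/10$ | $10$ | 13.38 | 13.20 |
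| $(0,0,1)$ | $6$ | $3$ | 9.48 | **8.10** |
| $(1,1,0)$ | $9/5$ | $100$ | **8.77** | 8.41 |
| $(1,0,1)$, $(0,1,1)$ | $33/7$ | $21$ | 11.68 | 9.76 |
| $(1,1,1)$ | $3/2$ | $120$ | 11.95 | 9.29 |

The bold entries are the unique minima. The support $(1,1,0)$ satisfies the upper condition because it minimizes the joint criterion, and the lower condition because $8.41<\min\{9.76,\,9.29\}$. The support $(0,0,1)$ satisfies the lower condition because it minimizes the marginal criterion, and the upper condition because $9.48<\min\{18,\,13.38\}$. Every comparison used has a margin above $0.3$, so rounding does not affect it. ∎

### Appendix A.4. Proof of Theorem 3.2

For every support $\mathbf q$,

$$\mathcal J_0(\mathbf q;\kappa(\lambda))-\mathcal J_0(\mathbf q^*;\kappa(\lambda))=\mathcal M_0(\mathbf q;\lambda)-\mathcal M_0(\mathbf q^*;\lambda)+\Delta(\mathbf q)-\Delta(\mathbf q^*).$$

By the upper and lower conditions, $\mathbf q^*$ is therefore at least as good as $\mathbf q$ for both criteria in each of the following cases:

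- (a) $\|\mathbf q\|_0=s$;
- (b) $\|\mathbf q\|_0<s$ and $\Delta(\mathbf q)\le\Delta(\mathbf q^*)$;
- (c) $\|\mathbf q\|_0>s$ and $\Delta(\mathbf q)\ge\Delta(\mathbf q^*)$.

*Part (i).* For disjoint supports, Proposition 2.2 and (10) give

$$\Delta(\mathbf q+\mathbf q')\ge\Delta(\mathbf q)+\Delta(\mathbf q')\ge\Delta(\mathbf q).$$

So $\Delta$ is nondecreasing under inclusion, and every support listed in (i) falls under (a), (b) or (c).

*Part (ii).* Part (i) covers $s=0$, so let $s\ge1$. Put

$$t=\sigma_r^2/\sigma_e^2,\qquad \varepsilon=(s-1)\mu,\qquad \delta=f(L)-f(1).$$

Unit columns imply $L\ge1$, hence $\delta\ge0$. Condition (11) implies $\varepsilon<1$.

Let $\mathbf q$ have size $m\le s$. For $\mathbf x=\mathbf{Qr}$, the inequality $2|x_ix_j|\le x_i^2+x_j^2$, applied to the active indices, gives

$$\|\mathbf{Hx}\|^2\ge\|\mathbf x\|^2-\mu\sum_{i\ne j}|x_ix_j|\ge(1-\varepsilon)\|\mathbf x\|^2.$$

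Thus $D(\mathbf q)\ge mf(1-\varepsilon)$ by (A.1). Using next Bernoulli's inequality, (11) and $L+1/L\ge2$, we get

$$e^{2(D(\mathbf q)-mf(1))}\ge\Big(1-\frac{t\varepsilon}{1+t}\Big)^m\ge1-\frac{ts\varepsilon}{1+t}\ge\frac{1+t/L}{1+t}\ge\frac{1+t}{1+tL}=e^{-2\delta}.$$

Hence $D(\mathbf q)\ge mf(1)-\delta$, that is, $\Delta(\mathbf q)\le(m+1)\delta$. On the other hand, (9) gives $\Delta(\mathbf q')\ge\|\mathbf q'\|_0\,\delta$ for every support $\mathbf q'$. It follows that

$$\Delta(\mathbf q)\le\Delta(\mathbf q')\qquad\text{whenever }\|\mathbf q\|_0\le s\text{ and }\|\mathbf q\|_0<\|\mathbf q'\|_0.$$

Taking $\mathbf q^*$ as either member of this pair shows that every support falls under (a), (b) or (c). ∎

## Appendix B. The singular conditions read literally

Take $M=N=1$, $\mathbf H=1$, $\sigma_e=\sigma_r=1$, $\lambda=1/2$, $y=3$ and $q^*=0$.

The upper inequality of BKS Lemma 2.2 concerns only $q=0$, where it reads $0\le0$. The lower inequality of BKS Lemma 2.3 reads $0\ge0$ for $q=0$. For $q=1$, the singular values of $\mathbf{HQ}$ and $\mathbf{HQ}^*$ are $1$ and $0$, and it reads

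$$1\ge\tfrac92+\big(0-\tfrac92+\log\sqrt2\big),$$

which is true. Thus $q^*=0$ satisfies the hypotheses of BKS Theorem 2.4 as printed. However, both $2\mathcal J_0(q;\kappa(\lambda))$ and $2\mathcal M_0(q;\lambda)$ equal $9$ at $q=0$, and both equal $\tfrac{11}2+\log2<9$ at $q=1$. So $q^*$ minimizes neither criterion.
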